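\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\DPP}{\operatorname{DPP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Exact Thinning of Determinantal Point Processes:\\
an Explicit Monotone Coupling in Cubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two Hermitian kernels satisfy $K\preceq K'$, the determinantal point process (DPP) with kernel $K$ can be realized as a subset of the DPP with kernel $K'$. The classical proofs only show that such a coupling exists, and Lyons asked for an explicit one. We construct one on every finite ground set. The sites of a sample of $\DPP(K')$ are read in a suitable random order, and the points found before a stopping time form an exact sample of $\DPP(K)$. On $N$ sites this takes $O(N^3)$ operations and no eigendecomposition. The same rule gives algorithms for the Feder--Mihail coupling and for the stochastic covering property of strongly Rayleigh measures.
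\end{abstract}

\noindent\textbf{Keywords:} Determinantal point processes; Thinning; Monotone coupling; Stopping set; Strongly Rayleigh measures

\noindent\textbf{Mathematics Subject Classification:} 60G55; 60E15, 68U20

\bigskip

Determinantal point processes (DPPs) are random sets whose points repel each other. They describe uniform spanning trees \cite{BP} and eigenvalues of random matrices \cite{HKPV}, and they are used in machine learning to select diverse summaries of a data set \cite{KT}. A sample often has to be modified after it has been drawn: a summary must be shortened, or an edge of the graph is removed. Drawing a new sample restores the correct distribution but may replace all the points. We study the following thinning problem. Given a sample $X$ of a DPP with kernel $K'$, and a kernel $K$ such that $K'-K$ is positive semi-definite, which points of $X$ should be deleted so that the others are exactly a DPP with kernel $K$?

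Drawing a single DPP is well understood. The spectral algorithm of Hough et al.\ \cite{HKPV} has been accelerated by rejection sampling \cite{BTA} and by intermediate sampling \cite{DCV}. Launay, Galerne and Desolneux \cite{LGD} and Poulson \cite{Poulson} replaced the eigendecomposition by triangular factorizations. The algorithm of \cite{LGD}, which is our starting point, is itself a thinning. Following Rolski and Szekli \cite{RS}, it visits the points of a dominating Bernoulli process in a fixed order and keeps each of them with a ratio of conditional probabilities. We will see that this method can fail when the dominating process is a DPP.

A separate literature shows that the thinning problem has a solution. Feder and Mihail \cite{FM} proved that a uniform base of a balanced matroid conditioned to contain an element, and one conditioned to avoid it, can be coupled so as to differ by one exchange. This monotonicity is basic to the theory of uniform spanning forests \cite{BLPS}. Lyons \cite{Lyons03} proved stochastic domination for DPPs with nested projection kernels, and Borcea, Br\"and\'en and Liggett \cite{BBL} proved it for all ordered kernels. Goldman \cite{Goldman} treated continuous spaces, and Pemantle and Peres \cite{PP} used couplings of this type to prove concentration inequalities. These proofs compare the probabilities of increasing events and then apply the max-flow min-cut theorem or Strassen's theorem \cite{Strassen}. The coupling is thus a flow in a network whose vertices are the subsets of the ground set. Lyons \cite{Lyons03,Lyons14} asked for a natural or explicit coupling, and M\o ller and O'Reilly \cite{MO} left open the simulation of their coupling between a DPP and its reduced Palm version. Explicit couplings are available in special cases, such as independent variables conditioned on their sum \cite{BBKM}. To our knowledge, no polynomial-time algorithm was known in general, even for spanning trees.

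We solve the thinning problem for all ordered kernels on a finite ground set. The rule is easiest to state when the target $Y$ has a fixed cardinality. Let $p_k$ and $q_k$ be the conditional probabilities that $Y$ and $X$ contain the site $k$, both given the values of $X$ read so far. Choose the next site with probability proportional to
\[
\frac{p_k(1-p_k)}{q_k-p_k},
\]
keep it if it belongs to $X$, and stop when enough points have been kept. No point that has been read is rejected. Copying a value of $X$ creates a bias, and the choice of the site cancels it exactly.

Two ideas behind this rule come from earlier work. Using a fixed cardinality to cancel a sum over the sites is the key step of the induction of Feder and Mihail \cite{FM}. Following a martingale of conditional distributions is the point of view of localization schemes \cite{CE}. What is new is a choice of the order for which the conditional distributions of two different processes are martingales at the same time.

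Section \ref{sec:usual} recalls how DPPs are conditioned and explains why a fixed order fails. Section \ref{sec:random} presents the random order for general point processes. Section \ref{sec:dpp} applies it to DPPs and contains the main result, Theorem \ref{thm:main}, whose proof uses none of the domination theorems above. Section \ref{sec:appli} gives applications, and Section \ref{sec:discussion} discusses the limits of the method.

\section{DPPs and their Usual Thinning Method: the Fixed Order}
\label{sec:usual}

The ground set is $\Y=\{1,\dots,N\}$. A subset $y\subset\Y$ is identified with its indicator vector $(y_k)$. For a matrix $M$, we write $M_{A\times B}$ for the submatrix with rows in $A$ and columns in $B$, and $M_A=M_{A\times A}$. The notation $M\preceq M'$ means that $M'-M$ is positive semi-definite. A \emph{kernel} is a Hermitian matrix $K$ with $0\preceq K\preceq I$, and $Z\sim\DPP(K)$ means that
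\[
\P(A\subset Z)=\det(K_A),\qquad A\subset\Y.
\]
We use three standard facts \cite{Lyons03,KT}. For $R\subset\Y$, the restriction $Z\cap R$ has kernel $K_R$. The complement of $Z$ has kernel $I-K$. Finally, if $K$ is the orthogonal projection onto the column space of an $N\times n$ matrix $V$ of rank $n$, then $|Z|=n$ almost surely and
\begin{equation}
\P(Z=S)=\frac{|\det V_{S\times\{1,\dots,n\}}|^2}{\det(V^*V)},\qquad |S|=n.
\label{eq:volume}
\end{equation}

A \emph{state} is a pair $s=(A,B)$ of disjoint subsets of $\Y$, and the sites outside $A\cup B$ are \emph{free}. Let
\[
[s]=\{z\subset\Y:\ A\subset z,\ B\cap z=\emptyset\}.
\]
The state is \emph{possible} for a point process $Z$ if $\P(Z\in[s])>0$. For a free site $k$, let $s+k=(A\cup\{k\},B)$ and $s-k=(A,B\cup\{k\})$.

The update formulas below are classical. They are the one-step form of the conditional probabilities in \cite{LGD}, and they underlie the sampler of \cite{Poulson}. We need in addition that they preserve the order.

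\begin{proposition}[Conditional kernels]
\label{prop:cond}
Let $Z\sim\DPP(K)$ and let $s=(A,B)$ be possible for $Z$. Given $Z\in[s]$, the restriction of $Z$ to the free sites is a DPP. A kernel $K^s$ of this DPP is obtained by removing the sites of $A\cup B$ one at a time, with the updates
\begin{equation}
K^{+k}=K_R-\frac{K_{R\times\{k\}}K_{\{k\}\times R}}{K(k,k)}\quad(k\in A),
\qquad
K^{-k}=K_R+\frac{K_{R\times\{k\}}K_{\{k\}\times R}}{1-K(k,k)}\quad(k\in B),
\label{eq:update}
\end{equation}
where $K$ is the current kernel and $R$ is the set of remaining sites. If $K\preceq K'$ and $s$ is possible for both DPPs, then $K^s\preceq (K')^s$, the sites being removed in the same order.
\end{proposition}

\begin{proof}
By induction it is enough to treat one site. Schur's determinant formula gives $\det(K_{C\cup\{k\}})/K(k,k)=\det((K^{+k})_C)$ for $C\subset R$, which proves the first update. For a vector $v$ supported on $R$, and with $e_k$ the $k$-th basis vector,
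\[
v^*K^{+k}v=\min_{t\in\mathbb C}\,(v+te_k)^*K(v+te_k).
\]
Hence $0\preceq K^{+k}\preceq I$, and $K\preceq K'$ implies $K^{+k}\preceq (K')^{+k}$. Since $K^{-k}=I-(I-K)^{+k}$, the statements on the second update follow by passing to complements.
\end{proof}

The first update does not increase the diagonal. Every DPP therefore has the following property of conditional negative correlation:
\begin{equation}
\P(k\in Z\mid Z\in[s+l])\le\P(k\in Z\mid Z\in[s])
\tag{NC}\label{eq:NC}
\end{equation}
for all states $s$ and distinct free sites $k,l$ such that $s+l$ is possible.

The sequential thinning of \cite{LGD} reads $X_1,\dots,X_N$ in this order. It keeps a point $k$ of $X$ with probability
\[
\frac{\P(Y_k=1\mid Y_1=y_1,\dots,Y_{k-1}=y_{k-1})}{\P(X_k=1\mid X_1=x_1,\dots,X_{k-1}=x_{k-1})},
\]
where $x$ records the values read and $y$ the decisions made. After a rejection, the two processes are conditioned on different states. Proposition \ref{prop:cond} no longer applies, and the ratio may exceed one. A better acceptance rule would not remove this obstacle.

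\begin{proposition}[Failure of a fixed order]
\label{prop:fail}
There are projection kernels $K\preceq K'$ on four sites with the following property. No procedure that first reads a prescribed site, and decides whether to keep it before reading the others, can thin $\DPP(K')$ into $\DPP(K)$.
\end{proposition}

\begin{proof}
Let $K'$ project onto the vectors with zero sum, and let $K$ project onto the span of $e_1-e_2$ and $e_3-e_4$. Then $X\sim\DPP(K')$ is a uniform subset of size three, and $Y\sim\DPP(K)$ has one uniform point in $\{1,2\}$ and one in $\{3,4\}$. By symmetry, suppose that site $1$ is read first. It must belong to $X\setminus Y$ with probability $3/4-1/2>0$. This event depends only on $X_1$ and on randomness independent of $X$. Given this event, $X=\{1,3,4\}$ thus has probability $1/3$. In that case $Y\subset\{3,4\}$, which is impossible.
\end{proof}

\section{Sequential Thinning in a Random Order}
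\label{sec:random}

We now let the order be random, and we keep the two processes in the same state. An \emph{exploration} of $X$ reads the values $X_k$ one at a time. The next site, or the decision to stop, depends only on what has already been read and on random variables independent of $X$. The set $S$ of sites read is called a \emph{stopping set}. We look for a stopping set such that $X\cap S$ has the distribution of $Y$.

\subsection{General Framework for a Fixed Cardinality}

In this section $X$ and $Y$ need not be determinantal. A state is \emph{common} if it is possible for both. For a common state $s$, let
\[
p_k(s)=\P(k\in Y\mid Y\in[s]),\qquad q_k(s)=\P(k\in X\mid X\in[s]).
\]
Our hypothesis compares the two processes in the same state only:
\begin{equation}
p_k(s)\le q_k(s)\quad\text{for every common state $s$ and every free site $k$.}
\tag{D}\label{eq:D}
\end{equation}

\begin{algorithm}[H]
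\caption{Thinning of $X$ into a process $Y$ of fixed cardinality $n$}
\label{alg:fixed}
\begin{itemize}
\item Start from the state $s=(A,B)=(\emptyset,\emptyset)$.
\item While $|A|<n$:
\begin{enumerate}
\item Compute $p_k=p_k(s)$ and $q_k=q_k(s)$ for the free sites. Let $C$ be the set of free sites with $p_k>0$, and let $C_0=\{k\in C:\ p_k=q_k\}$.
\item If $C_0\neq\emptyset$, draw $k$ uniformly in $C_0$. Otherwise, draw $k\in C$ with probability proportional to
\[
w_k=\frac{p_k(1-p_k)}{q_k-p_k}.
\]
\item Read $X_k$. Add $k$ to $A$ if $X_k=1$, and to $B$ if $X_k=0$.
\end{enumerate}
\item Return $A$.
\end{itemize}
\end{algorithm}

\begin{theorem}[Thinning by stopping]
\label{thm:fixed}
Suppose that $|Y|=n$ almost surely and that \eqref{eq:D} holds. Then Algorithm \ref{alg:fixed} is almost surely well defined and stops after at most $N$ iterations. Its output is $X\cap S$ for a stopping set $S$, and it has the distribution of $Y$.
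\end{theorem}

\begin{proof}
Consider a sequence of states followed by the algorithm and ending at $s$. Given $X=x$, its probability is $c\,\mathbf 1_{\{x\in[s]\}}$, where $c$ is the product of the probabilities used in Step 2. This factor does not depend on $x$. So, given the past and the chosen site $k$, the value $X_k$ equals one with probability $q_k(s)$.

Next we check by induction that the state remains common. Let $s=(A,B)$ be common, with $|A|<n$. Since $|Y|=n$,
\begin{equation}
\sum_{k\in C}p_k=n-|A|,
\label{eq:sum}
\end{equation}
so $C$ is not empty. If $k\in C_0$, the two processes allow the same values at $k$. If $C_0=\emptyset$, then $0<p_k<q_k\le1$ for every $k\in C$. The weights are then positive and finite, and both values at $k$ are possible for $Y$. In both cases the next state is almost surely common. Each iteration uses a new site, so the algorithm stops after at most $N$ iterations.

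Let $\mu_s$ be the distribution of $Y$ given $Y\in[s]$, and let $\pi_k$ be the probability of choosing $k$ in state $s$. We claim that
\begin{equation}
\sum_{k}\pi_k\big(q_k\,\mu_{s+k}+(1-q_k)\,\mu_{s-k}\big)=\mu_s,
\label{eq:martingale}
\end{equation}
where terms with a zero coefficient are omitted. If $C_0\neq\emptyset$, every site that can be chosen has $q_k=p_k$, and \eqref{eq:martingale} is the formula of total probability.

Suppose that $C_0=\emptyset$, and let $W=\sum_{k\in C}w_k$. Both sides of \eqref{eq:martingale} vanish outside the support of $\mu_s$, so fix $y$ with $\mu_s(y)>0$. For $k\in C$,
\[
\mu_{s+k}(y)=\mu_s(y)\frac{y_k}{p_k},\qquad
\mu_{s-k}(y)=\mu_s(y)\frac{1-y_k}{1-p_k}.
\]
Checking the cases $y_k=0$ and $y_k=1$ gives
\[
q_k\frac{y_k}{p_k}+(1-q_k)\frac{1-y_k}{1-p_k}
=1+\frac{(q_k-p_k)(y_k-p_k)}{p_k(1-p_k)}
=1+\frac{y_k-p_k}{w_k}.
\]
Since $\pi_k=w_k/W$, the left-hand side of \eqref{eq:martingale} evaluated at $y$ is
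\begin{equation}
\mu_s(y)\Big(1+\sum_{k\in C}\frac{\pi_k}{w_k}(y_k-p_k)\Big)
=\mu_s(y)\Big(1+\frac1W\sum_{k\in C}(y_k-p_k)\Big).
\label{eq:cancel}
\end{equation}
A free site outside $C$ has $p_k=0$, so it does not belong to $y$. Hence $\sum_{k\in C}y_k=n-|A|$. By \eqref{eq:sum} the last sum in \eqref{eq:cancel} is zero, and the claim follows.

Let $s_t$ be the state after $t$ iterations, kept constant once the algorithm has stopped. By \eqref{eq:martingale} and the first paragraph, $\mu_{s_t}(y)$ is a martingale for each $y$. The final state $s_N=(A,B)$ has $|A|=n$, so $\mu_{s_N}$ is the point mass at $A$. Therefore
\[
\P(A=y)=\E\big(\mu_{s_N}(y)\big)=\mu_{s_0}(y)=\P(Y=y).
\]
Finally, $A=X\cap S$ for the stopping set $S=A\cup B$.
\end{proof}

This coupling depends only on the two distributions, and it commutes with any relabeling of the sites. Its weights are also forced, in the following sense. Suppose that $C_0=\emptyset$, and that the only linear forms in $(y_k)_{k\in C}$ that are constant on the support of $\mu_s$ are the multiples of $\sum_{k\in C} y_k$. By the left-hand side of \eqref{eq:cancel}, a distribution $\pi$ on $C$ then satisfies \eqref{eq:martingale} only if $\pi_k/w_k$ is constant.

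\subsection{Extension to a Random Cardinality}

When $|Y|$ is random, we add a finite set $\Hid$ of \emph{hidden} sites. A \emph{completion} of $Y$ is a process $\widetilde Y$ on $\Y\cup\Hid$ that has a fixed cardinality, satisfies \eqref{eq:NC}, and is such that $\widetilde Y\cap\Y$ has the distribution of $Y$. The dominating process is extended by declaring all the hidden sites present.

\begin{proposition}[Hidden sites]
\label{prop:hidden}
Suppose that $(X,Y)$ satisfies \eqref{eq:D} and that $\widetilde Y$ is a completion of $Y$. Then $(X\cup\Hid,\widetilde Y)$ satisfies \eqref{eq:D}. Consequently, there is a stopping set $S\subset\Y$ such that $X\cap S$ has the distribution of $Y$.
\end{proposition}

\begin{proof}
Let $s=(A,B)$ be a common state of $X\cup\Hid$ and $\widetilde Y$. Then $B\subset\Y$, and $s'=(A\cap\Y,B)$ is a common state of $X$ and $Y$. At a hidden site, the inequality \eqref{eq:D} holds because its right-hand side is one. Let $k\in\Y$ be free. Applying \eqref{eq:NC} once for each site of $A\cap\Hid$, we obtain
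\[
\P(k\in\widetilde Y\mid\widetilde Y\in[s])
\le p_k(s')\le q_k(s')
=\P(k\in X\cup\Hid\mid X\cup\Hid\in[s]).
\]
We may therefore run Algorithm \ref{alg:fixed} on the extended pair. Reading a hidden site requires no information on $X$, so the sites of $\Y$ that are read form a stopping set $S$ for $X$. By Theorem \ref{thm:fixed}, $X\cap S$ has the distribution of $\widetilde Y\cap\Y$.
\end{proof}

\section{Thinning Algorithm for DPPs}
\label{sec:dpp}

Let $K\preceq K'$ be two kernels, $Y\sim\DPP(K)$ and $X\sim\DPP(K')$. By Proposition \ref{prop:cond}, in every common state
\[
p_k(s)=K^s(k,k)\le (K')^s(k,k)=q_k(s).
\]
So \eqref{eq:D} holds. If $K$ is a projection, Algorithm \ref{alg:fixed} already solves the thinning problem. For a general kernel it remains to build a completion.

\subsection{Completion by Cholesky Decompositions}

Dilating a kernel into a projection is a standard device \cite{Lyons03}. The following version handles both kernels at once and uses no spectral information.

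\begin{proposition}[Simultaneous completion]
\label{prop:dilation}
Let $r=\rank(K'-K)$. There are a set $\Hid$ with $|\Hid|\le2N$ and orthogonal projections $\Pi\preceq\Pi'$ indexed by $\Y\cup\Hid$ such that
\[
\Pi_{\Y}=K,\qquad \Pi'_{\Y}=K',\qquad \rank\Pi'-\rank\Pi=r.
\]
They are obtained from three Cholesky decompositions and a fixed number of matrix products.
\end{proposition}

\begin{proof}
In the Cholesky decomposition of a positive semi-definite matrix, a zero pivot has a zero column and can be skipped. We can thus write $K=FF^*$ and $K'-K=DD^*$, where $F$ has $a=\rank K$ columns and $D$ has $r$ columns. Let $V=(F\ \ D)$. Since $VV^*=K'\preceq I$, we also have $V^*V\preceq I$. A third decomposition gives $I-V^*V=G^*G$, where $G$ has at most $a+r\le2N$ rows. We index these rows by $\Hid$.

The matrix
\[
Q'=\begin{pmatrix}V\\G\end{pmatrix}
\]
has $a+r$ orthonormal columns. Let $Q$ consist of the first $a$ of them. Then $\Pi=QQ^*$ and $\Pi'=Q'(Q')^*$ are nested projections of ranks $a$ and $a+r$. Their blocks on $\Y$ are $FF^*=K$ and $VV^*=K'$.
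\end{proof}

\subsection{Exact Thinning of a DPP}

Algorithm \ref{alg:dpp} has two versions. The first is an exploration of $X$. The second reads all of $X$ at the start, and in exchange it bounds the number of deleted points.

\begin{algorithm}[H]
\caption{Thinning of $X\sim\DPP(K')$ into $\DPP(K)$}
\label{alg:dpp}
\begin{enumerate}
\item Compute the projections $\Pi\preceq\Pi'$ of Proposition \ref{prop:dilation}.
\item Extend $X$ to a subset $\widetilde X$ of $\Y\cup\Hid$ in one of two ways.
\begin{enumerate}[label=(\alph*)]
\item Set $\widetilde X=X\cup\Hid$. Its kernel is block diagonal, with blocks $K'$ and $I$.
\item Condition $\Pi'$ on the state $(X,\Y\setminus X)$ by \eqref{eq:update}. Then draw the hidden sites one at a time, each with the probability given by its current diagonal entry, and update the kernel after each draw. The resulting set $\widetilde X$ has kernel $\Pi'$.
\end{enumerate}
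\item Run Algorithm \ref{alg:fixed} on $\widetilde X$, from the empty state, with target $\DPP(\Pi)$. Maintain the two conditional kernels by \eqref{eq:update}, and read $p_k$ and $q_k$ on their diagonals.
\item Return the points of the output that lie in $\Y$.
\end{enumerate}
\end{algorithm}

As is usual for exact DPP samplers, an operation is an exact arithmetic operation, square root or comparison, or the draw of a uniform variable on $[0,1]$.

\begin{theorem}[Exact thinning of DPPs]
\label{thm:main}
Let $0\preceq K\preceq K'\preceq I$ be Hermitian matrices of size $N$, and let $X\sim\DPP(K')$. Algorithm \ref{alg:dpp} returns a set $Y\subset X$ with $Y\sim\DPP(K)$, after $O(N^3)$ operations in the worst case. Moreover:
\begin{itemize}
\item in version (a), $Y=X\cap S$ for a stopping set $S$;
\item in version (b), $|X\setminus Y|\le\rank(K'-K)$ almost surely.
\end{itemize}
\end{theorem}

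\begin{proof}
The process $\DPP(\Pi)$ has a fixed cardinality, satisfies \eqref{eq:NC}, and restricts to $\DPP(K)$ on $\Y$. It is thus a completion. Since \eqref{eq:D} holds for ordered kernels, Proposition \ref{prop:hidden} proves the correctness of version (a).

In version (b), $X$ has the distribution of the restriction of $\DPP(\Pi')$ to $\Y$, and the hidden sites are drawn from their conditional distribution. So $\widetilde X\sim\DPP(\Pi')$. As $\Pi\preceq\Pi'$, Theorem \ref{thm:fixed} shows that Step 3 returns a set $\widetilde Y\subset\widetilde X$ with kernel $\Pi$. Its restriction $Y$ to $\Y$ has kernel $K$, and
\[
|X\setminus Y|\le|\widetilde X|-|\widetilde Y|=\rank\Pi'-\rank\Pi=\rank(K'-K).
\]

All the matrices have size at most $3N$, so Step 1 costs $O(N^3)$ operations. Steps 2 and 3 perform $O(N)$ updates \eqref{eq:update}, each of cost $O(N^2)$. Each choice of a site costs $O(N)$.
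\end{proof}

\begin{corollary}[Thickening]
\label{cor:thick}
Under the same assumptions, a sample $Y\sim\DPP(K)$ can be enlarged in $O(N^3)$ operations into a sample $X\sim\DPP(K')$, with $|X\setminus Y|\le\rank(K'-K)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the complement of $Y$, with the kernels $I-K'\preceq I-K$.
\end{proof}

\subsection{Computational Complexity}

When $K$ is a projection, no hidden site is needed. The algorithm then performs two symmetric eliminations with the same random pivots, one on $K$ and one on $K'$. For real kernels this takes at most $\frac23N^3+O(N^2)$ operations, twice the cost of a Cholesky decomposition. For general kernels only the constant changes. Requiring the new sample to lie inside a given one therefore costs a constant factor over the sequential sampler of \cite{Poulson}. By comparison, the flow problem behind the existence proofs has one unknown for each pair $y\subset x$, that is, $3^N$ unknowns.

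\section{Applications}
\label{sec:appli}

\subsection{Palm couplings and spanning trees}

If $K(u,u)>0$, the reduced Palm version of $\DPP(K)$ at $u$ has kernel
\[
K-\frac{K_{\Y\times\{u\}}K_{\{u\}\times\Y}}{K(u,u)}.
\]
The difference with $K$ has rank one. Version (b) thus produces the Palm version by deleting at most one point, which simulates the coupling of \cite{MO} on a finite ground set. For spanning trees we obtain an update rule.

\begin{corollary}[Updating a uniform spanning tree]
Let $G$ be a graph with $N$ edges, and let $e$ be an edge, not a loop, such that $G-e$ is connected. A uniform spanning tree of either graph can be turned into a uniform spanning tree of the other in $O(N^3)$ operations, by exchanging at most one edge. The probability of making a change is the smallest possible.
\end{corollary}

\begin{proof}
A uniform spanning tree $T$ of $G$ is a DPP whose kernel $K$ is the transfer current matrix \cite{BP}, and $0<K(e,e)<1$. Given $e\notin T$, it is a uniform spanning tree of $G-e$ and has kernel $K^{-e}$. Given $e\in T$, the set $T\setminus\{e\}$ has kernel $K^{+e}\preceq K^{-e}$ and has one edge fewer.

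To remove $e$ from the graph, do nothing if $e\notin T$, and otherwise thicken $T\setminus\{e\}$ from $K^{+e}$ to $K^{-e}$. To insert $e$, do nothing with probability $1-K(e,e)$, and otherwise thin the tree from $K^{-e}$ to $K^{+e}$ and add $e$. A change occurs with probability $K(e,e)$. In any coupling the two trees differ when the tree of $G$ contains $e$, so this is optimal.
\end{proof}

\subsection{Strongly Rayleigh processes and nested samples}

A process $Z$ on $\Y$ is \emph{strongly Rayleigh} if $\E(\prod_{k\in Z}z_k)\neq0$ whenever all the $z_k$ have positive imaginary parts. This class contains the DPPs. We use the following results of \cite{BBL} on a strongly Rayleigh process $Z$.
\begin{enumerate}[label=(\roman*)]
\item It remains strongly Rayleigh when conditioned on a possible state, and it satisfies \eqref{eq:NC}.
\item Let $|\Hid|=N$, and let $\widetilde Z$ be the union of $Z$ and of a uniform subset of $\Hid$ of size $N-|Z|$. Then $\widetilde Z$ is strongly Rayleigh \cite[Theorem 4.2]{BBL}.
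\item If the sizes $m$ and $m+1$ both have positive probability, then for every site $k$, $\P(k\in Z\mid|Z|=m)\le\P(k\in Z\mid|Z|=m+1)$ \cite[Theorem 4.19]{BBL}.
\end{enumerate}
We assume that the numbers $c(s,m)=\P(Z\in[s],\,|Z|=m)$ can be evaluated.

\begin{theorem}[Strongly Rayleigh processes]
\label{thm:SR}
Let $Z$ be strongly Rayleigh. Each of the following tasks can be done exactly with $O(N^3)$ operations and evaluations of $c$.
\begin{enumerate}
\item Given a sample of any process $X$ such that $(X,Z)$ satisfies \eqref{eq:D}, and access to its conditional probabilities $q_k(s)$, find a stopping set $S$ such that $X\cap S$ has the distribution of $Z$.
\item If $0<\P(e\in Z)<1$, turn a sample of $Z$ given $e\notin Z$ into a sample of $Z\setminus\{e\}$ given $e\in Z$, by deleting at most one point.
\item If both sizes have positive probability, turn a sample of $Z$ given $|Z|=m+1$ into a sample of $Z$ given $|Z|=m$, by deleting one point.
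\end{enumerate}
\end{theorem}

\begin{proof}
By (i) and (ii), $\widetilde Z$ is a completion of $Z$. Proposition \ref{prop:hidden} then solves the first task.

For the second, add uniform hidden sites to obtain a sample of $\widetilde Z$ given $e\notin\widetilde Z$. It has $N$ points. The target is $\widetilde Z\setminus\{e\}$ given $e\in\widetilde Z$, which has $N-1$ points. In a common state $s$, the probability $\P(k\in\widetilde Z\mid\widetilde Z\in[s])$ is an average of $p_k(s)$ and $q_k(s)$ with positive weights. By \eqref{eq:NC} it is at least $p_k(s)$. Hence \eqref{eq:D} holds. Apply Theorem \ref{thm:fixed} and discard the hidden sites.

For the third, apply (iii) to $Z$ conditioned on a common state. This is \eqref{eq:D}, and Theorem \ref{thm:fixed} applies again.

Each task needs the probabilities of $O(N^2)$ states. Suppose that a state $s$ restricts to $s'$ on $\Y$, includes $i$ hidden sites and excludes $j$. Then
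\[
\P(\widetilde Z\in[s])=\sum_{m=0}^N c(s',m)\binom{N-i-j}{N-m-i}\binom{N}{m}^{-1},
\]
which takes $O(N)$ operations once the binomial coefficients are tabulated.
\end{proof}

The second statement is the algorithmic form of the stochastic covering property of \cite{PP}. For a process of fixed cardinality, its proof needs no hidden sites and uses only \eqref{eq:NC}. It therefore also makes explicit the coupling of \cite{FM} for every balanced matroid.

For $Z\sim\DPP(K)$ and a possible state $s=(A,B)$, the number $c(s,m)$ is the coefficient of $z^m$ in
\[
\P(Z\in[s])\,z^{|A|}\det\big(I+(z-1)K^s\big),
\]
so it can be computed by interpolation. Take $K=L(I+L)^{-1}$ with $L\succeq0$, and repeat the third task from the size $\rank L$ down to zero. This yields, in polynomial time, a random list of items whose first $m$ entries form a set $S$ with probability proportional to $\det(L_S)$, for every $m\le\rank L$. One list thus contains an exact fixed-size DPP \cite{KT} of every size.

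\subsection{Kernels that are not ordered}

Thinning and thickening can be alternated to move between arbitrary kernels. Let $\|\cdot\|_1$ be the trace norm.

\begin{corollary}[Changing the kernel]
Let $K,K'$ be any two kernels, and let the positive and negative parts $\Delta_+,\Delta_-$ of $K'-K$ be given. For $0<\varepsilon\le1$, a sample $Y\sim\DPP(K)$ can be turned into an exact sample $Y'\sim\DPP(K')$ in $O(N^4/\varepsilon)$ operations, with
\[
\E\big(|Y\,\triangle\,Y'|\big)\le(1+\varepsilon)\,\|K'-K\|_1 .
\]
\end{corollary}

\begin{proof}
Let $\tau=\|K'-K\|_1\le N$, $\eta=\varepsilon\tau/(2N)$ and $m=\lceil2N/\varepsilon\rceil$. For $0\le j\le m$, set
\[
K_j=(1-\eta)\Big(K+\frac jm(K'-K)\Big),\qquad
\widehat K_j=K_j+\frac{1-\eta}{m}\Delta_+ .
\]
These are kernels, because $0\preceq K_j\preceq(1-\eta)I$ and $\Delta_+/m\preceq(\tau/m)I\preceq\eta I$. Moreover $\widehat K_j-K_{j+1}=(1-\eta)\Delta_-/m$, so
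\[
K\succeq K_0\preceq\widehat K_0\succeq K_1\preceq\widehat K_1\succeq\dots\succeq K_m\preceq K'.
\]
Apply Theorem \ref{thm:main} or Corollary \ref{cor:thick} at each link. The expected number of points changed at a link is the difference of the two traces. The total is $\eta\tr K+(1-\eta)\tau+\eta\tr K'\le(1+\varepsilon)\tau$.
\end{proof}

No constant below one is possible, since for ordered kernels the expected cardinalities already differ by $\|K'-K\|_1$.

\subsection{Row pivoting in Gaussian elimination}

Let $M$ be an invertible matrix of size $N$. For a given order of its rows, let $M^{(k)}$ be the Schur complement after $k$ steps of Gaussian elimination, and let $T$ be the unit lower triangular factor. The growth factor $g$ is the largest modulus of an entry of $M^{(0)},\dots,M^{(N-1)}$, divided by the largest modulus of an entry of $M$. With partial pivoting it can reach $2^{N-1}$ \cite{Higham}.

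Nested DPPs give a row order with polynomial growth. The existence of this order already follows from the domination theorem of \cite{Lyons03} and the usual volume sampling computation \cite{DRVW}. Theorem \ref{thm:main} allows us to find it in polynomial time.

\begin{corollary}[Polynomial growth]
For every invertible $M$, a random order of the rows can be drawn in $O(N^4)$ operations such that no pivot vanishes, $\E(g^2)\le N^4$ and $\E(\|T\|_F^2)\le N^3$.
\end{corollary}

\begin{proof}
Let $J_k=\{1,\dots,k\}$, and let $P_k$ project onto the span of the first $k$ columns of $M$. Starting from $S_N=\Y$, successive thinnings give sets $S_N\supset\dots\supset S_0=\emptyset$ with $S_k\sim\DPP(P_k)$. Take the element of $S_k\setminus S_{k-1}$ as the $k$-th pivot row. By \eqref{eq:volume}, $\P(S_k=S)$ is proportional to $|\det M_{S\times J_k}|^2$, so no pivot vanishes.

The entry $(i,j)$ of $M^{(k)}$ has modulus $|\det M_{(S_k\cup\{i\})\times(J_k\cup\{j\})}|/|\det M_{S_k\times J_k}|$. A set of $k+1$ rows can be written $S\cup\{i\}$ in $k+1$ ways. Hence
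\[
\E\Big(\sum_{i\notin S_k}|M^{(k)}(i,j)|^2\Big)
\le(k+1)\frac{\sum_{|R|=k+1}|\det M_{R\times(J_k\cup\{j\})}|^2}{\sum_{|S|=k}|\det M_{S\times J_k}|^2}
=(k+1)\|(I-P_k)Me_j\|^2,
\]
by the Cauchy--Binet formula. Summing over $j>k$ and over $k$ gives $\E(g^2)\le N^2\cdot N(N+1)/2\le N^4$.

The entries of column $k$ of $T$ below the diagonal have moduli $|\det M_{R\times J_k}|/|\det M_{S_k\times J_k}|$, for distinct sets $R$ that differ from $S_k$ by one exchange. Each set of size $k$ has $k(N-k)$ such neighbors. The same counting bounds the expected sum of their squares by $k(N-k)$. Thus $\E(\|T\|_F^2)\le N+\sum_kk(N-k)\le N^3$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For ordered kernels on a finite set, the smaller DPP is the restriction of the larger one to a stopping set, and this set can be found in cubic time. The sequential thinning of \cite{LGD} fixes the order and randomizes the decisions. Here the order is random and every point read is kept. The two processes then stay in the same state, where the order between their kernels is preserved.

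The method has limits. It is not faster than drawing a new sample, so it is useful when the relation between the two samples matters. In particular, the pivoting rule above costs more than a QR decomposition and is not proposed as a practical solver. The analysis assumes exact arithmetic, and we have run no numerical experiments.

Two questions are not answered here. The first concerns the deleted points. Lyons \cite{Lyons03,Lyons14} asked whether, for nested projections, some monotone coupling makes $X\setminus Y$ a DPP with kernel $K'-K$. In Algorithm \ref{alg:fixed} these points form a DPP given the exploration, with kernel $(K')^{s_N}$, but we make no such claim about their unconditional distribution. The second is exact thinning on a continuous space. The weights $w_k$ suggest reading each location $x$ at rate $K(x,x)/(K'(x,x)-K(x,x))$, computed from the current conditional kernels. This rate is singular where the two intensities agree, and we have not turned it into an exact algorithm.

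\begin{thebibliography}{99}\small

\bibitem{BTA} Barthelm\'e, S., Tremblay, N. and Amblard, P.-O. (2023). A faster sampler for discrete determinantal point processes. In \emph{Proc. AISTATS}. arXiv:2210.17358.

\bibitem{BLPS} Benjamini, I., Lyons, R., Peres, Y. and Schramm, O. (2001). Uniform spanning forests. \emph{Ann. Probab.} \textbf{29}, 1--65.

\bibitem{BBL} Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} \textbf{22}, 521--567.

\bibitem{BBKM} Broman, E., van de Brug, T., Kager, W. and Meester, R. (2012). Stochastic domination and weak convergence of conditioned Bernoulli random vectors. \emph{ALEA} \textbf{9}, 403--434.

\bibitem{BP} Burton, R. and Pemantle, R. (1993). Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. \emph{Ann. Probab.} \textbf{21}, 1329--1371.

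\bibitem{CE} Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{Proc. FOCS}.

\bibitem{DCV} Derezi\'nski, M., Calandriello, D. and Valko, M. (2019). Exact sampling of determinantal point processes with sublinear time preprocessing. In \emph{Proc. NeurIPS}. arXiv:1905.13476.

\bibitem{DRVW} Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} \textbf{2}, 225--247.

\bibitem{FM} Feder, T. and Mihail, M. (1992). Balanced matroids. In \emph{Proc. STOC}, 26--38.

\bibitem{Goldman} Goldman, A. (2010). The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.} \textbf{20}, 90--128.

\bibitem{Higham} Higham, N. J. (2002). \emph{Accuracy and Stability of Numerical Algorithms}, 2nd edn. SIAM.

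\bibitem{HKPV} Hough, J. B., Krishnapur, M., Peres, Y. and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surv.} \textbf{3}, 206--229.

\bibitem{KT} Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} \textbf{5}, 123--286.

\bibitem{LGD} Launay, C., Galerne, B. and Desolneux, A. (2020). Exact sampling of determinantal point processes without eigendecomposition. \emph{J. Appl. Probab.} \textbf{57}, 1198--1221. arXiv:1802.08429.

\bibitem{Lyons03} Lyons, R. (2003). Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{98}, 167--212.

\bibitem{Lyons14} Lyons, R. (2014). Determinantal probability: basic properties and conjectures. In \emph{Proc. International Congress of Mathematicians}, Vol. IV, 137--161.

\bibitem{MO} M\o ller, J. and O'Reilly, E. (2021). Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. \emph{J. Appl. Probab.} \textbf{58}, 469--483.

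\bibitem{PP} Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} \textbf{23}, 140--160.

\bibitem{Poulson} Poulson, J. (2020). High-performance sampling of generic determinantal point processes. \emph{Phil. Trans. R. Soc. A} \textbf{378}. arXiv:1905.00165.

\bibitem{RS} Rolski, T. and Szekli, R. (1991). Stochastic ordering and thinning of point processes. \emph{Stochastic Process. Appl.} \textbf{37}, 299--312.

\bibitem{Strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} \textbf{36}, 423--439.

\end{thebibliography}

\end{document}
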